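# The Number of Smoother Calls Needed in Additive Partial Linear Models

Claude

*Autonomous unpublished manuscript*

SUMMARY

With one smooth term, the slope of a partial linear model can be estimated efficiently by a smoothing program and a regression routine, without iteration. We determine how often the smoother must be called when there are $k\geqslant2$ additive smooth terms. The covariates are periodic, the errors are normal with unknown variances, and the smoothers are trigonometric with the usual optimal resolution. Risk is maximized over fixed designs that approximate a density of Hölder smoothness $\alpha\geqslant0$, bounded away from zero and infinity. The number of calls necessary for root-$n$ consistency, and sufficient for efficiency, is then asymptotic to

$$\frac{k-1}{2\alpha+1}\,\frac{\log n}{\log\log n}.$$

With a fraction $\theta<1$ of this number, the best rate is $n^{-\theta/2+o(1)}$. The lower bound covers every adaptive, randomized combination of such smoothers with linear operations and inner products. It is attained by regressing on the successive outputs of backfitting, whereas backfitting alone can need order $\log n$ calls.

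*Keywords*: ADDITIVE MODELS; BACKFITTING; LOWER BOUNDS; PARTIAL LINEAR MODELS; PARTIAL RESIDUALS

## 1. INTRODUCTION

Semiparametric regression models are commonly fitted by smoothing against one covariate at a time. We study the limits of this practice in the model

$$y_i=\beta x_i+\sum_{j=1}^k f_j(t_{ij})+\varepsilon_i,\qquad x_i=\sum_{j=1}^k g_j(t_{ij})+\eta_i\qquad(1\leqslant i\leqslant n).\tag{1.1}$$

Here $\beta$ is a scalar, the $f_j$ and $g_j$ are unknown smooth functions, and the points $t_i=(t_{i1},\ldots,t_{ik})$ are fixed. The errors $\varepsilon_i$ and $\eta_i$ have variances $\sigma^2$ and $V$.

For $k=1$, Speckman (1988) smoothed $\mathbf x$ and $\mathbf y$ once each and regressed one residual on the other. The estimator has asymptotic variance $\sigma^2/(nV)$ and negligible bias, without undersmoothing. In Section 3 of that paper he pointed out that the method needs no iteration and no software beyond a smoother and a regression routine. He also noted that iterative fitting has an advantage when there are several smooth terms. This raises the question of how much of his economy can be retained when $k\geqslant2$.

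Root-$n$ estimators are known for this case. Some use the covariates jointly, through a multivariate smoother (Fan *et al.*, 1998) or a full series regression (Li, 2000). Others use the solution of backfitting or smooth backfitting equations (Opsomer and Ruppert, 1999; Yu *et al.*, 2011). Backfitting is a Gauss–Seidel iteration (Buja *et al.*, 1989), and geometric convergence, as in Mammen *et al.* (1999), leads to order $\log n$ iterations. Recent work on black-box estimation of $\beta$ (Gu, 2026; Hu and Simchi-Levi, 2026) concerns the accuracy of the learner. We know of no lower bound on the number of times that a smoother must be used.

We show that, for the procedures of Section 2 and under the assumptions of Section 4, the critical number is

$$q_n^*=\frac{k-1}{2\alpha+1}\,\frac{\log n}{\log\log n}\tag{1.2}$$

when the smoothers have the usual optimal resolution. Here $\alpha$ is the smoothness of the design density. The smoothness of the $f_j$ and $g_j$ does not enter. In particular, within this class there is no non-iterative extension of Speckman's estimator, even for $k=2$: a bounded number of calls cannot guarantee any polynomial rate.

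The closest methods come from numerical analysis. Our upper bound uses the superlinear convergence argument of Moret (1997). Lower bounds for matrix–vector products were given by Nemirovsky (1992), and for sums of separately accessed functions by Woodworth and Srebro (2016). From Simchowitz *et al.* (2018) and Braverman *et al.* (2020) we take the idea that the unexplored part of a rotation-invariant random matrix remains random. The main new step is a determinant inequality that follows two residual vectors through $k$ blocks. It shows that each further order of accuracy costs $k-1$ calls, however these are shared between $\mathbf x$ and $\mathbf y$. This gives the constant in equation (1.2).

Section 2 defines the procedures and Section 3 the estimator. Section 4 states the bounds, Section 5 gives a stopping rule that does not require $\alpha$, and Section 6 has two examples. Proofs are in Appendix A.

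## 2. SMOOTHER CALLS

Each covariate takes values in the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal S_m$ be the real trigonometric polynomials of degree at most $m$, with orthonormal basis $1$, $\sqrt2\cos2\pi lt$, $\sqrt2\sin2\pi lt$ $(1\leqslant l\leqslant m)$. Thus $1/m$ plays the part of the smallest available bandwidth. Let $\Phi_j$ be the $n\times(2m+1)$ matrix of basis values at $t_{1j},\ldots,t_{nj}$. Write $H_j$ for its column space and $P_j$ for the projection on $H_j$.

A *$q$-call procedure* keeps a store of $n$-vectors, initially $\mathbf x$ and $\mathbf y$. It has free access to the following numbers, and no other access to the data or design:

1. the inner products of stored vectors;
2. the matrices $\Phi_j'\Phi_j$, and the vectors $\Phi_j'\mathbf v$ for every $j$ and every stored $\mathbf v$.

A *call* selects an index $j$ and coefficients $\mathbf a$, and adds the fitted vector $\Phi_j\mathbf a$ to the store. After at most $q$ calls the procedure reports an estimate. Its choices and its estimate may be arbitrary measurable, randomized functions of the numbers available so far. Arithmetic is exact.

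Smoothing a linear combination of stored vectors against one covariate takes one call. The smoother may be a projection, a penalized fit in $\mathcal S_m$ or a non-linear thresholding rule, and it may be tuned from the available numbers. Regression among stored vectors is free. The class therefore includes partial residuals, twicing, backfitting in any order, over-relaxation, conjugate gradients and componentwise boosting, when these are based on such smoothers. It excludes multivariate smoothers and pointwise products of stored vectors.

## 3. ESTIMATION WITH SEVERAL SMOOTH TERMS

Apply backfitting to $\mathbf x$ alone. With $j(l)$ running cyclically through $1,\ldots,k$, put

$$\mathbf z_0=\mathbf x,\qquad \mathbf u_l=P_{j(l)}\mathbf z_{l-1},\qquad \mathbf z_l=\mathbf z_{l-1}-\mathbf u_l\qquad(1\leqslant l\leqslant q).$$

Define $\hat\beta_q$ to be the coefficient of $\mathbf x$ in the least squares regression of $\mathbf y$ on $\mathbf x,\mathbf u_1,\ldots,\mathbf u_q$. If $\tilde{\mathbf x}_q$ is the residual of $\mathbf x$ after regression on $\mathbf u_1,\ldots,\mathbf u_q$, then

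$$\hat\beta_q=\tilde{\mathbf x}_q'\mathbf y/\|\tilde{\mathbf x}_q\|^2.\tag{3.1}$$

This is a $q$-call procedure. For $k=q=1$ it is Speckman's estimator with smoother $P_1$. The regression step is a multidimensional form of the line search used by Gearhart and Koshy (1989) to accelerate alternating projections.

## 4. ASYMPTOTIC BEHAVIOUR

Write $\|\cdot\|_{(\alpha)}$ for the periodic Hölder norm of order $\alpha$, scaled so that the constant 1 has norm 1. For $\alpha=0$ it is the supremum norm. Fix $k\geqslant2$, $\nu>1/2$, $\alpha\geqslant0$, $C_0>1$ and $1/(2\nu+1)\leqslant\kappa<1/2$.

*Assumptions.*

(a) The $\varepsilon_i$ and $\eta_i$ are independent centred normal variables. The variances $\sigma^2,V\in[1/2,2]$ are unknown, and $|\beta|\leqslant1$.

(b) $\|f_j\|_{(\nu)}\leqslant1$ and $\|g_j\|_{(\nu)}\leqslant1$ for all $j$.

(c) $n^{1/(2\nu+1)}=O(m)$ and $m=O(n^\kappa)$.

(d) There is a density $p$ on $\mathbb T^k$ with $C_0^{-1}\leqslant p\leqslant C_0$ such that

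$$\Big|n^{-1}\sum_i h(t_i)^2-\int h^2p\Big|\leqslant\omega_n\int h^2,\qquad \omega_n=mn^{-1/2}\log n,$$

for every additive function $h$ with components in $\mathcal S_m$.

(e) This density satisfies $\|p\|_{(\alpha)}\leqslant C_0$.

A random sample from $p$ satisfies the inequality in (d) with probability tending to 1, because the error in its Gram matrix has Frobenius norm $O_p(mn^{-1/2})$. Suprema and uniform statements below range over all parameters and designs satisfying the stated assumptions.

*Theorem 1.* Assume (a)–(e), and let $q/q_n^*\to\theta\in(0,\infty)$. For every $\delta>0$, uniformly,

$$\hat\beta_q-\beta=\frac1{nV}\sum_i\eta_i\varepsilon_i+o_p(n^{-1/2})+o_p(n^{-\theta/2+\delta}).$$

In particular, if $\theta>1$,

$$(nV)^{1/2}(\hat\beta_q-\beta)/\sigma\xrightarrow{D}N(0,1).\tag{4.1}$$

*Theorem 2.* Assume (a)–(e) with $m\asymp n^{1/(2\nu+1)}$, and let $q/q_n^*\to\theta\in[0,1]$. For every sequence of $q$-call procedures $\hat\beta$ and every $\delta>0$,

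$$\sup\Pr\big(|\hat\beta-\beta|>n^{-\theta/2-\delta}\big)\to1.$$

The variance $\sigma^2/(nV)$ is the information bound even when the $f_j$ and $g_j$ are known to vanish. At the resolution in theorem 2, the minimax rate is therefore $n^{-\min(\theta,1)/2+o(1)}$.

The next two results show that the number of calls remains unbounded under undersmoothing, and for analytic densities.

*Theorem 3.* Assume (a)–(e), and let $q/q_n^*\to\theta\in[0,1]$. For every sequence of $q$-call procedures and every $\delta>0$,

$$\sup\Pr\big(|\hat\beta-\beta|>n^{-(\theta+\kappa)/2-\delta}\big)\to1.$$

Thus uniform root-$n$ consistency requires at least $\{1-\kappa-o(1)\}q_n^*$ calls.

*Theorem 4.* Assume (a)–(d). In place of (e), suppose that the Fourier coefficients of $p$ satisfy $|\hat p(l)|\leqslant C_0e^{-a|l|_1}$ for a fixed $a>0$. There are constants $c_1,c_2>0$ such that equation (4.1) holds with $q=\lceil c_2\sqrt{\log n}\rceil$, while every sequence of procedures with at most $c_1\sqrt{\log n}$ calls has $\sup\Pr(|\hat\beta-\beta|>n^{-1/3})\to1$.

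*Remarks.* The lower bounds do not depend on strong association between the covariates. The unfavourable densities have uniform margins and converge uniformly to 1, and the unfavourable designs satisfy (d) with $\omega_n$ replaced by zero.

These are worst case bounds over fixed designs. We do not claim them for a typical random sample from $p$, or for known error variances. We also do not know whether the factor $1-\kappa$ in theorem 3 can be removed.

## 5. CHOOSING THE NUMBER OF CALLS

The quantities $\|P_j\tilde{\mathbf x}_q\|$ can be computed from the free information in Section 2. Let $\hat q$ be the first $q$ for which

$$\sum_{j=1}^k\|P_j\tilde{\mathbf x}_q\|^2\leqslant\frac{\|\mathbf x\|^2}{n\log n}.\tag{5.1}$$

*Theorem 5.* Under (a)–(e), equation (4.1) holds for $\hat\beta_{\hat q}$. Moreover $\hat q\leqslant\{1+o(1)\}q_n^*$, uniformly over the designs and over all $\mathbf x$.

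The constant in equation (1.2) is thus attained without knowledge of $\alpha$ or $C_0$.

## 6. EXAMPLES

*Example 1.* The regression step in Section 3 cannot be omitted. Take $k=2$, $\phi(t)=\sqrt2\cos2\pi t$ and $p(s,t)=1+\rho\phi(s)\phi(t)$, with $\rho>0$ small and fixed. Use the design supplied by lemma 4 in Appendix A. Let $f_1=g_1=0$ and $f_2=g_2=b\phi$, with $b>0$ small enough for (b).

The vectors $\mathbf e_j=(\phi(t_{ij}))_i$ satisfy $P_1\mathbf e_2=\rho\mathbf e_1$ and $P_2\mathbf e_1=\rho\mathbf e_2$. If $L$ is the residual operator after $q$ backfitting steps, it follows that

$$\|L\mathbf e_2\|^2=n(1-\rho^2)\rho^{2q-2}.$$

The partial residual estimator $(L\mathbf x)'L\mathbf y/\|L\mathbf x\|^2$ then has an error term of exact order $\rho^{2q}$, in addition to terms that are $O_p(n^{-1/2})$. It needs order $\log n$ calls.

*Example 2.* Consider Nadaraya–Watson smoothing with a kernel in $\mathcal S_m$, such as a Fejér or de la Vallée Poussin kernel. The numerator of the smooth of $\mathbf v$ belongs to $\mathcal S_m$ and is determined by $\Phi_j'\mathbf v$. On the designs used for the lower bounds, the denominator is constant. Those bounds therefore apply to these kernel smoothers too, even if the kernel and bandwidth change at every call. Kernels that are not band limited are not covered.

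## APPENDIX A: PROOFS OF THEOREMS

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Matrix norms are operator norms, and $s_i(\cdot)$ is the $i$th largest singular value. We use Jackson's theorem that $h$ can be approximated uniformly within $Cl^{-\alpha}\|h\|_{(\alpha)}$ by a trigonometric polynomial of degree $l$. We also use Bernstein's inequality $\|h\|_{(\alpha)}\leqslant Cl^\alpha\|h\|_\infty$ for polynomials of that degree.

We begin with the upper bounds. Let $H=H_1+\cdots+H_k$, with projection $P$, and put

$$\gamma=\alpha+\tfrac12,\qquad T=(I-P_k)\cdots(I-P_1),\qquad U=(I-P_1)T^{k-1}.$$

The operator $U$ leaves $H$ invariant and is the identity on $H^\perp$. Write $U_H$ for its restriction to $H$.

*Lemma 1.* Under (c)–(e), for large $n$ there is a constant $\mu<1$ such that

$$\|U_H\|\leqslant\mu,\qquad s_i(U_H)\leqslant C(i^{-\gamma}+\omega_n)^k\quad(i\geqslant1).$$

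*Proof.* By (d), the empirical and Lebesgue $L_2$ norms are equivalent on additive polynomials. Hence there are uniformly bounded linear maps $\mathbf v\mapsto\mathbf v_j\in H_j$ on $H$ with $\mathbf v=\sum_j\mathbf v_j$. Since $\|\mathbf v\|^2=\sum_j(P_j\mathbf v)'\mathbf v_j$,

$$c\|\mathbf v\|^2\leqslant\sum_j\|P_j\mathbf v\|^2\leqslant k\|\mathbf v\|^2\qquad(\mathbf v\in H).\tag{A.1}$$

Let $d_j$ be the length of the $j$th increment when $T$ is applied to $\mathbf v$. Then $\|\mathbf v\|^2-\|T\mathbf v\|^2=\sum d_j^2$ and $\|P_j\mathbf v\|\leqslant d_1+\cdots+d_j$. With inequality (A.1), this proves the first assertion.

Say that an operator has *order* $r$ if its singular values are at most $C(i^{-\gamma}+\omega_n)^r$. The inequalities

$$s_{i+l-1}(X+Y)\leqslant s_i(X)+s_l(Y),\qquad s_{i+l-1}(XY)\leqslant s_i(X)s_l(Y)$$

show that sums preserve order and that orders add under multiplication.

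For $j\ne j'$, the operator $P_jP_{j'}$ has order 1. To see this, note that by (d) its singular values are bounded by a constant times $\omega_n$ plus those of the integral operator whose kernel is the bivariate margin $p_{jj'}$. By Jackson's theorem that operator is within $Ci^{-\alpha}$, in Hilbert–Schmidt norm, of one of rank $2i+1$. Its $(3i+1)$th singular value is therefore at most $Ci^{-\alpha-1/2}$.

Applying $I-P_j$ to $\sum\mathbf v_{j'}$ replaces the component $\mathbf v_j$ by $-\sum_{j'\ne j}P_jP_{j'}\mathbf v_{j'}$ and keeps the others. Each new component is built from those of the preceding $k-1$ steps, or from initial components of order 0. By induction the component created at step $l$, as a linear function of $\mathbf v$, has order $\lceil l/(k-1)\rceil$. The operator $U$ consists of $k(k-1)+1$ steps, and the oldest surviving component was created at step $(k-1)^2+1$. All surviving components thus have order $k$. ∎

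The next lemma is a form of the bound of Moret (1997).

*Lemma 2.* Let $X$ be an operator on a Euclidean space with $\|X\|\leqslant\mu<1$. For each $\mathbf v$ and $l\geqslant1$ there is a polynomial $\chi$ of degree at most $l$ with $\chi(1)=1$ and

$$\|\chi(X)\mathbf v\|\leqslant\|\mathbf v\|(1-\mu)^{-l}\prod_{i=1}^ls_i(X).$$

*Proof.* If $\mathbf v,X\mathbf v,\ldots,X^l\mathbf v$ are dependent, normalize the minimal polynomial of $\mathbf v$, which does not vanish at 1.

Otherwise orthonormalize them to $\mathbf v_0,\ldots,\mathbf v_l$. Let $\chi_0$ be the characteristic polynomial of the compression of $X$ to the span of $\mathbf v_0,\ldots,\mathbf v_{l-1}$. Its zeros have modulus at most $\mu$, so $|\chi_0(1)|\geqslant(1-\mu)^l$. By the Cayley–Hamilton theorem $\chi_0(X)\mathbf v$ is orthogonal to that span, and hence

$$\chi_0(X)\mathbf v=\|\mathbf v\|\Big(\prod_{i=1}^l\mathbf v_i'X\mathbf v_{i-1}\Big)\mathbf v_l.$$

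The product is the determinant of the triangular matrix $(\mathbf v_i'X\mathbf v_{j-1})_{1\leqslant i,j\leqslant l}$, so its modulus is at most $\prod_{i\leqslant l}s_i(X)$. Take $\chi=\chi_0/\chi_0(1)$. ∎

*Proof of theorem 1.* Let $l=\lfloor(q-1)/\{k(k-1)\}\rfloor$. Since $T(I-P_1)=T$, we have $U^i\mathbf x=\mathbf z_{ik(k-1)+1}$ for $1\leqslant i\leqslant l$. If $\chi$ has degree at most $l$ and $\chi(1)=1$, then $\mathbf x-\chi(U)\mathbf x$ lies in the span of $\mathbf u_1,\ldots,\mathbf u_q$.

That span is contained in $H$. By least squares, $\tilde{\mathbf x}_q=(I-P)\mathbf x+\mathbf e$ with $\mathbf e\in H$ and $\|\mathbf e\|\leqslant\|\chi(U_H)P\mathbf x\|$. For large $n$ we have $\omega_n\leqslant l^{-\gamma}$, so lemmas 1 and 2 give

$$\|\mathbf e\|\leqslant\Delta_n\|\mathbf x\|,\qquad \Delta_n=C^l(l!)^{-\gamma k}=n^{-\theta/2+o(1)}.\tag{A.2}$$

Let $\mathbf f$ and $\mathbf g$ be the vectors of additive terms in model (1.1). Jackson's theorem bounds $\|(I-P)\mathbf f\|$ and $\|(I-P)\mathbf g\|$ by $Cn^{1/2}m^{-\nu}$. Also $E\|P\boldsymbol\eta\|^2=O(m)$. Hence $\|\tilde{\mathbf x}_q-\boldsymbol\eta\|=o_p(n^{1/2})$. As $\tilde{\mathbf x}_q$ is independent of $\boldsymbol\varepsilon$,

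$$\|\tilde{\mathbf x}_q\|^2=nV+o_p(n),\qquad \tilde{\mathbf x}_q'\boldsymbol\varepsilon=\boldsymbol\eta'\boldsymbol\varepsilon+o_p(n^{1/2}).$$

Further,

$$\tilde{\mathbf x}_q'\mathbf f=\mathbf g'(I-P)\mathbf f+\boldsymbol\eta'(I-P)\mathbf f+\mathbf e'\mathbf f=O(nm^{-2\nu})+O_p(n^{1/2}m^{-\nu})+O_p(n\Delta_n).$$

Assumption (c) and $\nu>1/2$ give $m^{-2\nu}=o(n^{-1/2})$. Substituting in equation (3.1), and using $\tilde{\mathbf x}_q'\mathbf x=\|\tilde{\mathbf x}_q\|^2$, we obtain

$$\hat\beta_q-\beta=\boldsymbol\eta'\boldsymbol\varepsilon/(nV)+o_p(n^{-1/2})+O_p(\Delta_n).\qquad∎\tag{A.3}$$

*Proof of theorem 5.* We have $P_j\tilde{\mathbf x}_q=P_j\mathbf e$. By inequalities (A.1) and (A.2), for each $\theta>1$ condition (5.1) holds at $q=\lceil\theta q_n^*\rceil$ once $n$ is large. At the stopping time, inequality (A.1) gives $\|\mathbf e\|\leqslant C(n\log n)^{-1/2}\|\mathbf x\|$. Since $\hat q$ does not involve $\boldsymbol\varepsilon$, equation (A.3) holds with $\Delta_n=C(n\log n)^{-1/2}$. ∎

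The lower bounds rest on a problem about random matrices. Divide $\mathbb R^{kD}$ into $k$ blocks of dimension $D$. Let $R$ be symmetric, with zero diagonal blocks and independent $N(0,\rho^2/D)$ entries in the blocks above the diagonal. A *query* selects a vector $w$ supported in one block and returns $Rw$. Fix a known $kD\times2$ matrix $B$ with $B'B=\lambda^2I$, where $0<\lambda\leqslant1/2$, and define

$$\Sigma=I-B'(I+R)^{-1}B,\qquad\beta(R)=\Sigma_{12}/\Sigma_{11}.\tag{A.4}$$

*Lemma 3.* There are $c,C,\rho_0>0$, depending only on $k$, with the following property. If $0<\rho\leqslant\rho_0$, $D\geqslant6$, $q\leqslant D/2$ and $0<\tau\leqslant1$, the output $\hat\beta$ of any adaptive randomized algorithm making $q$ queries satisfies

$$\Pr\Big\{|\hat\beta-\beta(R)|\leqslant\tau\lambda^2(c\rho)^{(q+2k)/(k-1)}\Big\}\leqslant\frac{C(\tau D)^{1/2}}{\rho}+C(q+1)e^{-cD}.$$

*Proof.* Condition on the randomization. By the standard bound for the norm of a Gaussian matrix, the event $\mathcal E=\{\|R\|\leqslant3k\rho\}$ fails with probability at most $Ce^{-cD}$. We stop the analysis if the answers become incompatible with $\mathcal E$.

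*Step 1: elimination.* We may take the queries to be orthonormal, by orthogonalizing within blocks and replacing redundant queries by new ones. Let $W$ be the span of the queries made so far. Then $W^\perp$ is a sum of $k$ blocks, each of dimension at least $D/2$.

Let $Z$ be the compression of $R$ to $W^\perp$. Given the answers, $Z$ has zero diagonal blocks and independent $N(0,\rho^2/D)$ entries above them. This follows by induction: after a rotation within its block, a new query reveals just one row and column of $Z$.

Partition $A=I+R$ and $B$ according to $W$ and $W^\perp$, and put

$$F=A_{\perp W}A_{WW}^{-1}A_{W\perp},\qquad r=B_\perp-A_{\perp W}A_{WW}^{-1}B_W.$$

Both are determined by the answers, and $\|F\|\leqslant C\rho^2$ on $\mathcal E$. Block inversion gives

$$B'A^{-1}B=B_W'A_{WW}^{-1}B_W+r'(I-F+Z)^{-1}r,\tag{A.5}$$

where the first term on the right is known. We shall bound $\det(r'r)$ from below.

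*Step 2: the effect of one query.* Write $r_i$ for the part of $r$ in block $i$, and define the $2\times2$ matrices $M_i=r_i'r_i$ and $M=\sum_iM_i$. Suppose that the next query $w$ lies in block $j$. Put $z=r'w$ and $\pi=1-w'Fw=1+O(\rho^2)$, and let a superscript $+$ denote values after the query. Eliminating $w$ gives

$$r^+=(r-wz')-\pi^{-1}\{Zw-(I-ww')Fw\}z'.\tag{A.6}$$

The vector $Zw$ vanishes in block $j$. In each other block $i$ it is a conditionally Gaussian vector $\zeta_i$. Outside an event of conditional probability $Ce^{-cD}$, the following hold for every $i\ne j$:

- $\|\zeta_i\|\geqslant\rho/2$;
- the projection of $\zeta_i$ on the span of $(Fw)_i$ and the two columns of $r_i$ has length at most $\rho/4$.

For $v$ in this span and any scalar $s$, it follows that $\|v+s\zeta_i\|^2\geqslant(\|v\|^2+s^2\|\zeta_i\|^2)/2$. Thus, for $b\in\mathbb R^2$ and $i\ne j$,

$$\|r_i^+b\|^2\geqslant\tfrac14\|r_ib\|^2+\pi^{-2}\big(\tfrac18\rho^2-\tfrac12\|F\|^2\big)(z'b)^2.$$

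Use $\succeq$ for the positive semidefinite order. For small $\rho_0$, the last inequality and the $j$th block of equation (A.6) give

$$M_i^+\succeq c(M_i+\rho^2zz')\quad(i\ne j),\qquad 0\preceq M_j-zz'\preceq C(M_j^++\rho^4zz').\tag{A.7}$$

Put $M^\circ=M-zz'+\rho^2zz'$. Because $k\geqslant2$, the first inequality implies $\rho^2zz'\preceq CM^+$. Summing over the blocks now gives the lower bound in

$$cM^\circ\preceq M^+\preceq CM^\circ.\tag{A.8}$$

The upper bound follows from equation (A.6) on $\mathcal E$. Since $M^\circ\succeq\rho^2M$, the matrix $M$ stays positive definite.

*Step 3: a determinant inequality.* Define

$$N_i=M_i+\rho^2M,\qquad \Psi=\frac{\prod_{i=1}^k\det N_i}{\det M}.$$

We claim that $\Psi^+\geqslant c\rho^2\Psi$. Inequalities (A.7) and (A.8) give

$$N_i^+\succeq cN_i\quad(i\ne j),\qquad N_j^+\succeq cX,\quad\text{where }X=M_j-zz'+\rho^2M^\circ.$$

It is therefore enough to prove

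$$\frac{\det X}{\det M^\circ}\geqslant\frac{\rho^2}{3}\,\frac{\det N_j}{\det M}.\tag{A.9}$$

Both ratios are invariant under a change of basis in $\mathbb R^2$. We may thus assume that $M=I$ and that $z$ is a multiple of the first unit vector $e_1$, with $\|z\|\leqslant1$. Then $M^\circ=\operatorname{diag}(d,1)$ for some $d\in[\rho^2,1]$. We have $N_j\preceq X+2e_1e_1'$ and $X\succeq\rho^2M^\circ$, so

$$\det N_j\leqslant(1+2e_1'X^{-1}e_1)\det X\leqslant\frac{3\det X}{\rho^2d}.$$

This is inequality (A.9).

From $\rho^2M\preceq N_i\preceq2M$ we also have

$$\rho^{4k}(\det M)^{k-1}\leqslant\Psi\leqslant4^k(\det M)^{k-1}.$$

Initially $\det M=\lambda^4$. Hence after $q$ queries, outside an event of probability $C(q+1)e^{-cD}$,

$$(\det M)^{1/2}\geqslant\lambda^2(c\rho)^{(q+2k)/(k-1)}.\tag{A.10}$$

*Step 4: the remaining uncertainty.* Condition on all the answers, so that $\hat\beta$ is fixed, and suppose that inequality (A.10) holds. Let $r^{(1)}$ and $r^{(2)}$ be the columns of $r$. The lengths of $r^{(1)}$ and $r^{(2)}-\hat\beta r^{(1)}$ have product at least $(\det M)^{1/2}$. Let $u$ and $v$ be the unit vectors in these directions, and put $S=(uv'+vu')/2$.

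On $\mathcal E$ we have $0<\Sigma_{11}\leqslant1$. Apply equation (A.5) to $\Sigma_{12}-\hat\beta\Sigma_{11}$. The event in the lemma then implies

$$|\operatorname{tr}\{S(I-F+Z)^{-1}\}-h_0|\leqslant\tau\tag{A.11}$$

for a number $h_0$ determined by the answers.

Since $\|S\|\geqslant1/2$, some block $S_{ij}$ has norm at least $1/(2k)$. Choose unit vectors $e$ and $\tilde e$ in different blocks as follows.

- If $i\ne j$, take them in blocks $i$ and $j$ with $|e'S\tilde e|\geqslant1/(2k)$.
- If $i=j$, take $e$ in block $i$ with $|e'Se|\geqslant1/(2k)$, and take $\tilde e$ in another block, orthogonal to $u$ and $v$.

Put $Y=e\tilde e'+\tilde ee'$ and write $Z=Z_0+\xi Y$, where $\xi=e'Z\tilde e$ is $N(0,\rho^2/D)$ and independent of $Z_0$. Fix $Z_0$ and call the trace in inequality (A.11) $h(\xi)$. The set of $\xi$ with $\|Z\|\leqslant3k\rho$ is an interval, and on it $(I-F+Z)^{-1}=I+O(\rho)$. On this interval,

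$$\frac{dh}{d\xi}=-2e'S\tilde e+O(\rho)\quad\text{if }i\ne j,\qquad \frac{d^2h}{d\xi^2}=2e'Se+O(\rho)\quad\text{if }i=j.$$

For small $\rho_0$, one of the first two derivatives thus has modulus at least $1/(2k)$ throughout the interval. The part of the interval where inequality (A.11) holds has length at most $C\tau^{1/2}$. The density of $\xi$ is at most $D^{1/2}/\rho$, and the lemma follows. ∎

To realize this matrix problem in model (1.1), we need designs that integrate certain polynomials exactly. The proof adapts the fixed point method of Bondarenko *et al.* (2013). Let $\Lambda$ be the set of $l\in\mathbb Z^k$ with at most two non-zero coordinates and $|l|_\infty\leqslant2m$. Let $\mathcal V$ be the real trigonometric polynomials with frequencies in $\Lambda$.

*Lemma 4.* Assume (c). For all sufficiently large $n$ and every density $p$ with $1/2\leqslant p\leqslant3/2$, there are $t_1,\ldots,t_n$ such that $n^{-1}\sum_ih(t_i)=\int hp$ for all $h\in\mathcal V$.

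*Proof.* Draw $t_i^0$ independently from $p$, and let $\epsilon_i$ be independent random signs. The supremum norm on $\mathcal V$ is controlled by a grid of mesh $c/m$. Bernstein's exponential inequality on that grid gives, for $K\in\mathcal V$,

$$E\Big\|n^{-1}\sum_i\epsilon_iK(t_i^0-\cdot)\Big\|_\infty\leqslant C\Big\{\|K\|_2\Big(\frac{\log n}{n}\Big)^{1/2}+\|K\|_\infty\frac{\log n}{n}\Big\}.\tag{A.12}$$

First let $K$ have Fourier coefficient 1 at each $l\in\Lambda$. Then $K*h=h$ on $\mathcal V$, $\|K\|_2\leqslant Cm$ and $\|K\|_\infty\leqslant Cm^2$. By symmetrization and contraction (Ledoux and Talagrand, 1991),

$$E\sup_{h\in\mathcal V,\ \|h\|_1\leqslant1}\Big|n^{-1}\sum_i|h(t_i^0)|-\int|h|p\Big|$$

is at most four times the left side of inequality (A.12), and so tends to zero.

Next let $K_j$ have coefficient $l_j/(2\pi\mathrm i|l|_2^2)$ at each $l\in\Lambda\setminus\{0\}$. Then $h-\int h=\sum_jK_j*\partial_jh$, with $\|K_j\|_2^2\leqslant C\log m$ and $\|K_j\|_\infty\leqslant Cm$. For these kernels the right side of inequality (A.12) is $o(1/m)$.

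Put $\mathcal V_0=\{h\in\mathcal V:\int hp=0\}$, with norm $N(h)=\sum_j\|\partial_jh\|_1$. By symmetrization and Markov's inequality, we can fix the $t_i^0$ so that

$$\tfrac14\|h\|_1\leqslant n^{-1}\sum_i|h(t_i^0)|\leqslant2\|h\|_1\quad(h\in\mathcal V),\qquad\Big|n^{-1}\sum_ih(t_i^0)\Big|\leqslant o(m^{-1})N(h)\quad(h\in\mathcal V_0).$$

The bounds are uniform in $p$.

For $h\in\mathcal V_0$ and $b=c_3/m$, move the points to

$$t_{ij}(h)=t_{ij}^0+b\,\frac{\partial_jh(t_i^0)}{1+|\partial_jh(t_i^0)|}.$$

Expand $n^{-1}\sum_ih(t_i(h))$ in its Taylor series about the $t_i^0$. Since $s^2/(1+|s|)\geqslant|s|-1$, the linear term is at least $b\{N(h)/4-k\}$. Every derivative of $h$ is in $\mathcal V$, where $\|\partial_j\psi\|_1\leqslant4\pi m\|\psi\|_1$. The higher terms therefore total at most

$$2N(h)\sum_{r\geqslant2}b^r(4\pi km)^{r-1}/r!\leqslant Cb^2mN(h).$$

For small $c_3$ and large $n$, it follows that $n^{-1}\sum_ih(t_i(h))>0$ whenever $N(h)=8k$.

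Define a continuous map $J:\mathcal V_0\to\mathcal V_0$ by $\int J(h)\psi=n^{-1}\sum_i\psi(t_i(h))$ for all $\psi\in\mathcal V_0$. On the boundary of the convex body $\{N(h)\leqslant8k\}$ we have $\int J(h)h>0$. The segment joining $J(h)$ to $h$ therefore avoids zero there, so $J$ has Brouwer degree 1 and vanishes at some $h$ in the body. The points $t_i(h)$ have the required property. ∎

*Proof of theorem 2.* Take

$$D=2\lceil\log n\rceil,\qquad\rho=D^{-\alpha-1/2}/\log D,\qquad\lambda=(\log n)^{-\nu-1},$$

and draw $R$ as in lemma 3. We work on the event $\|R\|\leqslant1/2$, whose probability tends to 1.

*Step 1: the design.* Let $\phi(t)\in\mathbb R^D$ list the basis functions of frequencies $1,\ldots,D/2$. For $s\in\mathbb T^k$ put

$$p_R(s)=1+\sum_{i<j}\phi(s_i)'R_{ij}\phi(s_j).$$

At each point $p_R-1$ is centred normal with variance $O(\rho^2D)$. A union bound on a grid and Bernstein's inequality give

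$$\|p_R-1\|_{(\alpha)}=O_p\{\rho D^{\alpha+1/2}(\log D)^{1/2}\}=o_p(1).$$

With probability tending to 1, lemma 4 therefore supplies a design for $p_R$, and this design satisfies (d) and (e).

Let $\Phi$ consist of the constant column and the $2km$ non-constant columns of the $\Phi_j$. Call the $kD$ columns of frequencies $1,\ldots,D/2$ *low*, and list them first. Then

$$\bar A=n^{-1}\Phi'\Phi=\operatorname{diag}(I+R,\,I).$$

*Step 2: the parameters.* Define $\Sigma$ by equation (A.4), so that $(1-2\lambda^2)I\preceq\Sigma\preceq I$. Extend $B$ by zero rows. Generate

$$(\mathbf x,\mathbf y)=\Phi\Gamma+\mathbf E,\qquad\Gamma=\bar A^{-1}(B+\Theta).$$

Here the rows of $\mathbf E$ are independent $N(0,\Sigma)$. Given $R$, the matrix $\Theta$ is centred Gaussian and independent of $\mathbf E$. Its low rows have joint covariance $n^{-1}\{2I-(I+R)\otimes\Sigma\}$. Its other rows are independent of these and of one another, with law $N\{0,(I-\Sigma)/n\}$. This use of a random mean to conceal a change of variance is related to that of Wang *et al.* (2008).

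The data follow model (1.1) with

$$\beta=\beta(R),\qquad V=\Sigma_{11},\qquad\sigma^2=\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}.$$

The columns of $\Gamma$ are the coefficients of $\sum g_j$ and $\sum(\beta g_j+f_j)$. The low rows contribute $O_p(\lambda D^{\nu+1/2})$ to the Hölder norms in (b). By the grid bound, the other rows contribute

$$O_p\{\lambda m^\nu(m\log m/n)^{1/2}\}.$$

Both are $o_p(1)$, the second because $m^{2\nu+1}=O(n)$. So (a) and (b) hold with prior probability tending to 1.

*Step 3: reduction to queries.* Put

$$\hat B=n^{-1}\Phi'(\mathbf x,\mathbf y),\qquad G=n^{-1}(\mathbf x,\mathbf y)'(\mathbf x,\mathbf y).$$

A call stores a vector $\Phi\mathbf a$, where the low part of $\mathbf a$ lies in one block. All the information available to the procedure is determined by $\hat B$, $G$ and the products $\bar A\mathbf a$ for its calls. Each such product needs one query to $R$. It remains to show that $\hat B$ and $G$ are asymptotically independent of $R$.

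Given $R$, the covariance of $n^{-1}\Phi'\mathbf E$ is $n^{-1}\bar A\otimes\Sigma$. By the choice of $\Theta$, the entries of $\hat B-B$ are independent centred normals, with variance $2/n$ in the low rows and $1/n$ elsewhere. Thus $\hat B$ is independent of $R$.

Next, $G=\hat B'\bar A^{-1}\hat B+\mathbf W/n$. Given $R$, the residual matrix $\mathbf W$ is independent of $\hat B$ and is Wishart with scale $\Sigma$ and $n-2km-1$ degrees of freedom. Also

$$\hat B'\bar A^{-1}\hat B-B'\bar A^{-1}B=O_p(\lambda n^{-1/2}+m/n)=o_p(n^{-1/2}).$$

By equation (A.4), therefore,

$$n^{1/2}(G-I)=n^{1/2}(\mathbf W/n-\Sigma)+o_p(1),$$

where the remainder is a function of $R$ and $\hat B$.

A standardized $2\times2$ Wishart matrix converges in total variation to a non-degenerate Gaussian symmetric matrix, by its explicit density and Scheffé's lemma. Here $\Sigma\to I$ uniformly and $m=o(n^{1/2})$, so the limit does not depend on $R$. Hence the law of $(R,\hat B,G)$ is within $o(1)$ in total variation of one under which $(\hat B,G)$ is independent of $R$. Under that law the procedure is a randomized algorithm with $q$ queries.

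*Step 4: conclusion.* For large $n$ we have $q\leqslant D/2$. Lemma 3 with $\tau=\rho^4/D$ shows that, with probability tending to 1,

$$|\hat\beta-\beta|>D^{-1}\rho^4\lambda^2(c\rho)^{(q+2k)/(k-1)}.\tag{A.13}$$

Since $\log(1/\rho)\sim(\alpha+\tfrac12)\log\log n$, the right side is $n^{-\theta/2-o(1)}$. The prior concentrates on admissible parameters, so the supremum of the error probability over those parameters tends to 1. ∎

*Proof of theorem 3.* Repeat the preceding proof with $\lambda^2=m^{-1/2}(\log n)^{-2\nu-2}$, and set all rows of $\Theta$ other than the low rows to zero. Assumption (b) now holds without the condition $m^{2\nu+1}=O(n)$.

Given $R$, the corresponding rows of $\hat B$ are independent $N(0,\Sigma/n)$. Their Kullback–Leibler divergence from independent $N(0,I/n)$ rows is $O(m\lambda^4)=o(1)$. Step 3 therefore holds with one more $o(1)$ error in total variation. The right side of inequality (A.13) is now at least $n^{-(\theta+\kappa)/2-o(1)}$. ∎

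*Proof of theorem 4.* Truncating the Fourier series of the bivariate margins gives $s_i(P_jP_{j'})\leqslant C(e^{-ci}+\omega_n)$ for $j\ne j'$. The proof of lemma 1 expresses $U_H$ as a sum of a bounded number of products of bounded operators, each containing such a factor. So $U_H$ satisfies a bound of the same form. The bound $\|U_H\|\leqslant\mu$ did not use (e).

For $l=O(\sqrt{\log n})$, lemma 2 now gives the first inequality in (A.2) with $\Delta_n=C^le^{-cl^2}$. This is at most $n^{-1}$ if $c_2$ is large, and equation (A.3) yields equation (4.1).

For the lower bound, use the proof of theorem 3 with $D=2\lceil c_1\sqrt{\log n}\rceil$ and $\rho=e^{-(a+1)D}$. On the event $\|R\|\leqslant3k\rho$, the Fourier coefficients of $p_R-1$ are $O(\rho)$ and vanish for $|l|_1>D$. Hence $p_R$ is admissible for large $n$. The right side of inequality (A.13) is at least

$$n^{-\kappa/2-2(a+1)c_1^2-o(1)},$$

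which exceeds $n^{-1/3}$ for small $c_1$. ∎
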